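# Median trees: Near-optimal proximity search in every metric space

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic data structure for approximate nearest neighbor search that competes, on each individual metric, with every algorithm that sees the query only through distances. Suppose that some randomized algorithm, with unlimited space and computation, finds $c$-approximate nearest neighbors in an $n$-point metric $S$ using $T$ distance computations. Then for every $0<\rho\le1$ our structure has size $O(n^{1+\rho})$, query *time* $O(T\log n)$, and approximation $O(c\rho^{-1}\log\log(4T/\rho))$. Nothing is assumed about the dimension or the aspect ratio of $S$.

The query time is optimal for deterministic algorithms, and the approximation is optimal for decision trees. We also prove unconditionally that a tradeoff of this kind is unavoidable: any data structure that loses only a factor $k$ in approximation must, on some metrics, lose a factor $n^{\Omega(1/k)}$ in space or in distance computations. A second construction matches this exponent up to a factor $O(\log k)$.

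## 1 Introduction

In $c$-approximate nearest neighbor search ($c$-NNS), a set $S$ of $n$ points of a metric space is preprocessed so that, for any query point $q$, one can quickly find $x\in S$ with $d(q,x)\le c\cdot d(q,S)$. When the host space has no usable structure, an algorithm can learn about $q$ only by computing its distances to points of $S$.

Krauthgamer and Lee [KL04] set out to understand this problem through the intrinsic structure of $S$. Their navigating nets are fast when the doubling dimension $\dim(S)$ is small, and they showed that some metrics require time exponential in $\dim(S)$. This is optimality in the worst case over all metrics of a given dimension. A particular data set can be far easier. There are metrics of dimension $\Omega(\log n)$, on which the bounds for nets are no better than a linear scan, where $O(\log n)$ well-chosen distances give a constant approximation.

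One would therefore like a single data structure that is fast *whenever fast search is possible*. The difficulty is that an algorithm which computes few distances may be useless as a data structure. It may consult all $n^2$ interpoint distances, and spend any amount of time choosing the next distance to compute. We show that every such algorithm can be replaced by a small binary search tree, and we determine the price in approximation.

**1.1 Black-box complexity.** We use the model of [KL04, KL05], in which every query consistent with the triangle inequality may be asked. Thus a *query* is a function $f=d(q,\cdot):S\to[0,\infty)$ satisfying
$$|f(x)-f(y)|\le d(x,y)\le f(x)+f(y)\qquad(x,y\in S).$$
To *probe* a point $p\in S$ is to evaluate $f(p)$. We require that an algorithm probe the point it outputs, which costs at most one extra probe.

For $c\ge1$, the *black-box complexity* $T_c(S)$ is the least $T$ such that some randomized algorithm, on every query, makes at most $T$ probes and solves $c$-NNS with probability at least $2/3$. The algorithm may be designed for $S$, and its space and time are not restricted. Hence $T_c(S)$ is a lower bound on the query time of every $c$-NNS data structure for $S$ in this model.

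It can be small for unrelated reasons.

1. Always $T_2(S)\le 2^{O(\dim(S))}\log n$ [KL05, HM06].
2. Let the distances in $S$ be independent and uniform in $\{1,2\}$. With high probability $\dim(S)=\Omega(\log n)$, yet $T_5(S)=O(\log n)$. Indeed, if $d(q,S)<1/2$ then rounding $O(\log n)$ distances identifies the nearest neighbor, and otherwise every answer is valid.
3. Let $S\subset\ell_\infty^D$ consist of a set $X$ and one very remote point on each coordinate axis. Then $T_3(S)\le D+1$: probe the remote points, and then the point of $X$ whose distances to them fit the answers best in the maximum norm.

**1.2 Our results.** Fix $S$ and $c$, and let $T=T_c(S)$. Section 2 describes the *median tree*, which is built deterministically from $S$, $c$ and a parameter $\rho>0$, without knowledge of $T$. For $\rho\le1$, Theorems 2.1 and 2.2 give
$$\text{size } O(n^{1+\rho}),\qquad\text{query time } O(T\log n),\qquad\text{approximation } O\!\left(\frac c\rho\log\log\frac{4T}\rho\right).$$
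The preprocessing time is $O(n^{2+\rho}\log^2n)$. Larger values of $\rho$ are allowed too. In particular, size $n^{O(\log 2T)}$ gives approximation $8c+1$.

For example, suppose that $\operatorname{polylog}n$ probes suffice, information-theoretically, for a constant approximation on $S$. Then deterministic polylogarithmic time and space $O(n^{1.01})$ suffice for approximation $O(\log\log\log n)$.

Section 3 shows that each of the three losses is needed.

- *Space.* For all constants $c\ge9$ and $k\ge1$ there are metrics with $T_c=O(\log n)$ on which every randomized $kc$-NNS data structure needs $n^{1+\Omega(1/k)}$ bits or $n^{\Omega(1/k)}$ distance computations (Theorem 3.1). No restriction is placed on the form of the data structure.
- *Approximation.* For decision trees and fixed $\rho$, our approximation is optimal up to a constant factor, including the term $\log\log T$ (Theorem 3.2).
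- *Time.* Deterministic algorithms may need $\Omega(T\log n)$ probes for any finite approximation (Theorem 3.3).

If only distance computations are charged at query time, the factor $\log\log T$ can be traded for more probes. For every constant $k\ge2$, Theorem 2.3 gives approximation $O(kc)$ with space $Tn^{1+O(\log k/k)}$ and $Tn^{O(\log k/k)}$ probes. This nearly matches Theorem 3.1.

Our structures are static, and on doubling metrics they do not replace navigating nets, which are dynamic and achieve approximation $1+\epsilon$. We leave open whether structures other than trees can avoid the factor $\log\log T$ with space $n^{1+\rho}$ and $T\operatorname{polylog}n$ probes.

**1.3 Related work.** Navigating nets were refined in [KL05, HM06, CG06, BKL06], and recently in the setting of graph-based search [GHSV26]. All these bounds are exponential in a dimension of the data. (See Table 1.)

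The closest earlier result is that of [KL05]. For $1<c<7/5$, it shows that a metric admits $c$-NNS in polylogarithmic time and polynomial space if and only if its doubling dimension is $O(\log\log n)$. It also shows that this characterization fails for coarser approximations. Our theorem covers every $c$, at the stated loss in approximation.

| | Data set | Approximation | Space | Query time |
|---|---|---|---|---|
| [KL04] | any metric | $1+\epsilon$ | $2^{O(\dim)}n$ | $2^{O(\dim)}\log\Delta+\epsilon^{-O(\dim)}$ |
| [HM06] | any metric | $1+\epsilon$ | $2^{O(\dim)}n$ | $2^{O(\dim)}\log n+\epsilon^{-O(\dim)}$ |
| [Ind01] | $\ell_\infty^D$ | $O(\rho^{-1}\log\log D)$ | $Dn^{1+\rho}\operatorname{polylog}n$ | $D\operatorname{polylog}n$ |
| This paper | any metric | $O(c\rho^{-1}\log\log(4T/\rho))$ | $O(n^{1+\rho})$ | $O(T\log n)$ |

*Table 1: NNS schemes. Here $\Delta$ is the aspect ratio of $S$ and $T=T_c(S)$.*

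Our rule for placing cuts comes from Indyk's data structure for $\ell_\infty$ [Ind01]. By example 3, his tradeoff for fixed $\rho$ is a special case of ours, with the dimension replaced by the black-box complexity. Andoni, Croitoru and Pătraşcu [ACP08] proved his tradeoff optimal for decision trees, and Theorem 3.2 adapts their argument. Expansion was used for cell-probe lower bounds by Panigrahy, Talwar and Wieder [PTW10]. We use it in Theorem 3.1, where memory accesses are free and distances are costly.

In form, a median tree is a vantage-point tree [Uhl91, Yia93] with overlapping children, as in spill trees [LMGY04]. The heuristic AESA [Vid86] saves distance computations by storing all interpoint distances, and LAESA [MOV94] seeks similar savings in linear space. Theorem 3.1 limits every attempt of the latter kind.

Concentration of the distance histogram has long been viewed as the obstacle to metric search [CNBM01], and Pestov [Pes13] derived from it lower bounds for exact search with metric trees. Hetland [Het20] related the best probes for a known query to dominating sets. Khanna, Padaki and Waingarten [KPW26] compete with the best halfspace tree for Euclidean data, under distributional assumptions.

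**1.4 Techniques.** The median distances to a set themselves form a legal query. Running an optimal algorithm on this query reveals a point whose distance histogram is not concentrated. The argument is a metric analogue of the majority-vote argument in exact learning [Heg95].

**Lemma 1.1.** *Let $A\subseteq S$, and let $m$ be an integer with $|A|/2<m\le|A|$. For $p\in S$, let $R(p)$ be the $m$-th smallest of the distances $d(p,x)$, $x\in A$. Suppose that $w>0$ and $R(p)>cw$ for all $p\in S$. Then there are $p\in S$ and $s\in\{+1,-1\}$ such that*
$$\bigl|\{x\in A:\ s\,(d(p,x)-R(p))>w\}\bigr|\ \ge\ \frac{|A|}{3\,T_c(S)}.$$

We call the set on the left the *tail* of $(p,s)$.

*Proof.* The function $R$ is 1-Lipschitz, being an order statistic of 1-Lipschitz functions. The closed balls $B(p,R(p))$ and $B(p',R(p'))$ each contain more than half of $A$. They therefore meet, and $d(p,p')\le R(p)+R(p')$. Thus $R$ is a query.

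For $x\in A$ define
$$f_x(p)=\min\bigl\{\max\{R(p),\,d(p,x)-w\},\ d(p,x)+w\bigr\}.$$
This function is nonnegative and 1-Lipschitz, and $f_x(p)\ge d(p,x)-w$. Consider two points $p,p'$. If $f_x\ge R$ at both, then $f_x(p)+f_x(p')\ge d(p,p')$. Otherwise, say, $f_x(p)=d(p,x)+w$, and then $f_x(p)+f_x(p')\ge d(p,x)+d(p',x)\ge d(p,p')$. So $f_x$ is a query. It differs from $R$ exactly at those $p$ with $|d(p,x)-R(p)|>w$.

Since $f_x(x)=w$, every valid answer $y$ to $f_x$ has $f_x(y)\le cw<R(y)$. Hence a successful run on $f_x$ probes a point where $f_x\ne R$. The run on $R$ with the same coins is identical until the first such probe, so it makes that probe too.

Apply this to an optimal algorithm and average over $x$. For some choice of coins, at least $2|A|/3$ points $x$ have $|d(p,x)-R(p)|>w$ for some $p$ probed in the run on $R$. That run has at most $T_c(S)$ probes, and there are two signs. ∎

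**A simplified algorithm.** Suppose for the moment that all distances in $S$ lie in $[1,2]$. Given $A$ with $|A|\ge2$, apply Lemma 1.1 with $m=\lfloor|A|/2\rfloor+1$ and $w=1/(2c)$, and put $\delta(z)=s(d(p,z)-R(p))$. Recurse on
$$A^+=\{x\in A:\delta(x)>0\}\quad\text{and}\quad A^-=\{x\in A:\delta(x)\le w\}.$$
A query goes to $A^+$ if $\delta(q)>w/2$, and to $A^-$ otherwise.

Each step discards at least a $1/(3T)$ fraction of the points, so the depth is $O(T\log n)$. If the nearest neighbor is ever discarded, then $d(q,S)>w/2$, and every point of $S$ is an $(8c+1)$-approximation.

Two problems remain. First, the children overlap, so the tree may have superpolynomial size. We will divide $[0,w]$ into slabs and duplicate only one of them. Second, in a general metric $w$ may be tiny compared with the diameter of $A$, and a discarded nearest neighbor needs a substitute. The minimizer of $R$ can stand in for all points near it. The remaining points are copied to both children if they are few, and are cut off if they are many.

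## 2 Median trees

Fix $c\ge1$ and $\rho>0$, and set
$$T=T_c(S),\qquad \xi=\frac{\min\{\rho,1\}}{10},\qquad K=\left\lceil\log_{1+\rho/2}\,\log_{3/2}\frac{6T}{\xi}\right\rceil .$$
For $\rho\le1$ we have $K=O(\rho^{-1}\log\log(4T/\rho))$, while $K=1$ for $\rho=2\log_{3/2}(60T)$. Distance computations and arithmetic operations take unit time.

Section 2.1 defines the tree, Section 2.2 bounds its size, and Section 2.3 analyzes queries. Section 2.4 gives the second construction.

**2.1 The data structure.** Each node of the binary tree corresponds to a nonempty set $A\subseteq S$. The root corresponds to $S$ and the leaves to singletons. The internal nodes are grouped into downward paths called *spines*.

A spine starts from a *base set* $A_0$ of size $N\ge2$. Put $m=\lfloor N/2\rfloor+1$, and let $R_A(p)$ be the $m$-th smallest distance from $p$ to the points of $A$. The *center* $o$ of the spine is a minimizer of $R_{A_0}$ over $S$. Set
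$$Q=R_{A_0}(o)>0,\qquad w=\frac{Q}{2c}.$$
A point $x$ is *far* if $d(o,x)>2Q$.

Starting with $A=A_0$, and as long as $|A|>3N/4$, we create a node for $A$ with children $A^+$ and $A^-$, and continue with $A:=A^-$. Each set $A^+$, and the final set $A$, becomes a leaf if it is a singleton and the base of a new spine otherwise.

To create the node for $A$, note that $|A|/2<m\le|A|$ and $R_A\ge R_{A_0}\ge Q>cw$. So Lemma 1.1 applies. Choose $(p,s)$ with the largest tail, of size $\tau\ge|A|/(3T)$, and let $F$ be the set of far points of $A$. We define a 1-Lipschitz function $\delta$ and a *protected set* $E$ as follows.

- If $|F|\le\xi\tau/2$, the node is *ordinary*: $\delta(z)=s(d(p,z)-R_A(p))$ and $E=F$.
- Otherwise it is a *ring node*: $\delta(z)=d(o,z)-Q$ and $E=\emptyset$.

Let $h=|\{x\in A\setminus E:\delta(x)>w\}|$. At an ordinary node $h\ge\tau-|F|\ge\tau/2$. At a ring node $h\ge|F|>\xi\tau/2$, because far points have $\delta>Q>w$. In both cases
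$$|E|\le\xi h,\qquad h\ge\frac{\xi|A|}{6T},\qquad |\{x\in A:\delta(x)>0\}|\le\frac N2, \tag{2.1}$$
where the last inequality follows from the choice of $m$.

Let $k$ be the least positive integer with $(2/3)^{(1+\rho/2)^k}\le h/|A|$. By (2.1), $k\le K$. For $0\le j\le k$ put
$$g_j=\frac{|\{x\in A\setminus E:\ \delta(x)>jw/k\}|}{|A|}.$$
Then $g_0\le2/3$ and $g_k=h/|A|$. Some $j<k$ satisfies $g_{j+1}\ge g_j^{1+\rho/2}$, since otherwise $g_k<(2/3)^{(1+\rho/2)^k}\le g_k$. Take the first such $j$, and define
$$A^+=E\cup\{x\in A:\delta(x)>jw/k\},\qquad A^-=E\cup\{x\in A:\delta(x)\le(j+1)w/k\}.$$
The node stores $o$, the description of $\delta$, and the *threshold* $(j+\frac12)w/k$. This takes $O(1)$ words.

**Lemma 2.1.** *Both children are nonempty, $|A^+|\le3N/4$, $|A^-|\le|A|-h$, and*
$$|A^+|^{1+\rho}+|A^-|^{1+\rho}\le|A|^{1+\rho}.$$

*Proof.* We have $|A^-|=(1-g_{j+1})|A|$, where $h/|A|\le g_{j+1}\le2/3$. By (2.1),
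$$h\le|A^+|\le(1+\xi)g_j|A|\le1.1\cdot N/2.$$
This proves the first three claims. For the last one, $\xi(1+\rho)\le\rho/5$ gives
$$(1+\xi)^{1+\rho}\le e^{\rho/5}\le(3/2)^{\rho/2}\le g_j^{-\rho/2}.$$
Therefore $(|A^+|/|A|)^{1+\rho}\le g_j^{1+\rho/2}\le g_{j+1}$, while $(|A^-|/|A|)^{1+\rho}\le1-g_{j+1}$. ∎

**Lemma 2.2.** *A spine has at most $2T+1$ nodes, and a root-to-leaf path meets at most $\log_{4/3}n$ spines.*

*Proof.* An ordinary node removes at least $h\ge|A|/(6T)>N/(8T)$ points from $A$, so a spine has at most $2T$ of them. After a ring node, $A^-$ contains no far points, so the spine has no further ring node. Finally, base sets have at least two points and shrink by a factor of at least $4/3$ from one spine to the next. ∎

**2.2 Space requirement.**

**Theorem 2.1.** *The median tree occupies $O(n^{1+\rho})$ words and can be built deterministically in time $O(n^{2+\rho}\log^2n)$.*

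*Proof.* By Lemma 2.1 and induction, $\sum|A|^{1+\rho}\le n^{1+\rho}$ for any family of nodes none of which is an ancestor of another. In particular there are at most $n^{1+\rho}$ leaves.

To build a spine, keep for each $p\in S$ the distances $d(p,x)$, $x\in A$, in a balanced search tree with subtree counts. Each point is deleted from each such tree at most once. At a node, all values $R_A(p)$ and all tail sizes are found in time $O(n\log n)$. The index $j$ is found within the same bound, since $g_0,g_1,\dots$ decreases strictly until $j$ is reached.

A spine has at most $N$ nodes, so it costs $O(nN\log n)$. The spines having a given number of spines above them satisfy $\sum N\le n^{1+\rho}$, and there are $O(\log n)$ such generations. ∎

**2.3 Approximate nearest neighbor query.**

**Theorem 2.2.** *The median tree answers every $(8cK+1)$-NNS query in worst-case time $O(T\log n)$.*

**The algorithm.** The search follows a single path.

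> **Procedure Descend** (input: a query $q$)
> 1. Start at the root.
> 2. While the current node is internal, probe its center $o$ and compute $\delta(q)$ with one probe. Move to $A^+$ if $\delta(q)$ exceeds the threshold, and to $A^-$ otherwise.
> 3. Probe the point at the leaf.
> 4. Return the closest point probed.

**The analysis.** The time bound follows from Lemma 2.2, so the next lemma completes the proof.

**Lemma 2.3.** *Procedure Descend probes a point within distance $(8cK+1)\,d(q,S)$ of $q$.*

*Proof.* Let $a$ be a nearest neighbor of $q$, and let $r=d(q,a)$. If the search ends at the leaf $\{a\}$, we are done. Otherwise, consider the node at which $a\in A$ but $a$ is missing from the chosen child. By the definition of the children and the threshold,
$$r\ge|\delta(q)-\delta(a)|>\frac w{2k}\ge\frac{Q}{4cK}.$$

We claim that $d(q,o)\le r+2Q$. If $a$ is not far, this is the triangle inequality. Suppose that $a$ is far. Ordinary nodes put far points in both children, so the node is a ring node. Then $\delta(a)>w$, so $a\in A^+$, and the search must have moved to $A^-$. Hence $d(q,o)-Q=\delta(q)\le w$, which proves the claim.

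Thus $d(q,o)\le(1+8cK)r$, and $o$ was probed. ∎

**2.4 Improved approximation when only probes are counted.** The factor $\log\log T$ arises because a single probe guarantees only a constant bound on $g_0$. With many probes at once we can instead cut off polynomially small sets.

**Theorem 2.3.** *Fix $0<\rho\le1$. For every $S$ and $c$ there is a deterministic data structure for $O(c\rho^{-1}\log(2/\rho))$-NNS that uses $O_\rho(Tn^{1+\rho})$ words and $O_\rho(Tn^\rho)$ probes per query. Preprocessing and queries take polynomial time.*

We prove the bounds with exponents $1+3\rho$ and $2\rho$, for $\rho\le1/3$. Replacing $\rho$ by $\rho/3$ then gives the theorem.

Let $b=\lceil n^\rho\rceil$, and consider a set $A$ of size $N>b$. Greedily choose $Y\subseteq A$ of size $O(b\log n)$ that contains, for each $x\in A$, one of the $\lceil N/(2b)\rceil$ points of $A$ nearest to $x$. Put $\ell(z)=d(z,Y)$. Then
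$$|\{y\in A:d(x,y)<\ell(x)\}|<N/(2b)\qquad(x\in A).\tag{2.2}$$
For a set $P$ with $Y\subseteq P\subseteq S$, define
$$\sigma(y,z)=\max_{p\in P}|d(p,y)-d(p,z)|.$$
This is a pseudometric, $\sigma\le d$, and $\ell$ is 1-Lipschitz with respect to $\sigma$. Let $\theta=1/(10c)$.

**Lemma 2.4.** *In polynomial time one can find $P$ with $|P|\le|Y|+6Tb^2$ such that, for every $x\in A$, the set $X_x=\{y\in A:\sigma(x,y)\le\theta\ell(x)\}$ has at most $N/b$ points.*

*Proof.* Start with $P=Y$. Call $(y,z)\in A^2$ *unresolved* if $\sigma(y,z)\le3\theta\ell(y)$. Enlarging $P$ creates no unresolved pairs.

Suppose that $X=X_x$ has more than $N/b$ points. Then $\ell(x)>0$, since $X_x=\{x\}$ for $x\in Y$. Every $y\in X$ has $0.9\,\ell(x)\le\ell(y)\le1.1\,\ell(x)$. As $X$ has $\sigma$-diameter at most $2\theta\ell(x)$, all pairs in $X$ are unresolved.

Define $R$ as in Lemma 1.1 for the set $X$ and $m=\lfloor|X|/2\rfloor+1$. Each ball $B(p,R(p))$ contains more than $N/(2b)$ points of $X$. Applying (2.2) to one of them gives $2R(p)\ge0.9\,\ell(x)$. So Lemma 1.1 applies with $w=4\theta\ell(x)$. Take $(p,s)$ with the largest tail, and add $p$ to $P$.

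At least $|X|/2$ points $z\in X$ have $s(d(p,z)-R(p))\le0$. For each of them and each $y$ in the tail, we now have $\sigma(y,z)>4\theta\ell(x)>3\theta\ell(y)$. We have thus resolved more than $N^2/(6Tb^2)$ pairs, which can happen at most $6Tb^2$ times. ∎

*Proof of Theorem 2.3.* We build a tree of sets with root $S$. Sets of size at most $b$ are leaves. For a larger set $A$, choose $Y$ and $P$ as above, and form the children by region growing in the manner of [Sey95].

Let $k=\lceil\log_{1+\rho}(1/\rho)\rceil$ and $U=A$. While $U\neq\emptyset$, pick $x\in U$, and put $\Delta_x=\theta\ell(x)/k$ and
$$U_j=\{y\in U:\sigma(x,y)\le j\Delta_x\},\qquad g_j=|U_j|/N\qquad(0\le j\le k).$$
Here $g_0\ge1/n$, and $g_k\le n^{-\rho}$ by Lemma 2.4. Some $j<k$ has $g_{j+1}^{1+\rho}\le g_j$, since otherwise $g_0<g_k^{(1+\rho)^k}\le1/n$. Make $U_{j+1}$ a child with center $x$ and radius $(j+\frac12)\Delta_x$. Store the distances from $x$ to $P$, and remove $U_j$ from $U$.

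The removed sets partition $A$, so the children $C$ satisfy $\sum|C|^{1+\rho}\le N^{1+\rho}$. Each child has at most $N/b$ points. Hence the tree has $O(n^{1+\rho})$ nodes and depth at most $1/\rho$. Since $|P|=O_\rho(Tn^{2\rho})$, it occupies $O_\rho(Tn^{1+3\rho})$ words.

At an internal node, a query probes all of $P$. It enters the first child whose center $x$ has $\sigma(x,q)$ at most that child's radius, and stops if there is none. At a leaf it probes every point. It returns the closest point probed, after $O_\rho(Tn^{2\rho})$ probes.

Let $a$ be a nearest neighbor and $r=d(q,a)$. If the search reaches a leaf containing $a$, we are done. Otherwise, at some internal node $a\in A$ but the search enters no child containing $a$. Consider the first center $x$ at which either $q$ enters the child or $a$ is removed from $U$. There are two possibilities:

- $\sigma(x,q)\le(j+\frac12)\Delta_x$ and $\sigma(x,a)>(j+1)\Delta_x$;
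- $\sigma(x,q)>(j+\frac12)\Delta_x$ and $\sigma(x,a)\le j\Delta_x$.

In both cases $r>\Delta_x/2$ and $\sigma(x,q)\le r+\theta\ell(x)$. Therefore
$$d(q,Y)=\ell(q)\le r+1.1\,\ell(x)\le(1+22ck)\,r.$$
All of $Y$ was probed, so the output is a $(1+22ck)$-approximation. ∎

## 3 Lower bounds

The three lower bounds use one type of metric. Fix $c\ge9$ and an integer $k\ge1$, and put $\theta=8/(c-1)\le1$ and $L=10k$.

Let $M$ be a matrix with entries in $[0,1]$, row set $V$ and column set $W$. Give the columns distinct nonzero binary codes of length $O(\log|W|)$, and introduce one *tag* for each bit position. The points of $S(M)$ are the rows, the columns and the tags. Row $x$ and column $y$ are at distance $1+\theta M(x,y)$. A tag and a column are at distance $1+\theta$ if the corresponding code bit is 1. All other distances between distinct points are 1. These distances lie in $[1,2]$, so they form a metric.

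**Lemma 3.1.**

(a) *Suppose that an unknown row $x$ can be identified, with probability at least $2/3$, by adaptively reading $t$ entries $M(x,y)$, each with an arbitrary error smaller than $1/4$. Then $T_c(S(M))\le t+O(\log|W|)$.*

(b) *For $\phi:W\to[0,1]$, the function $f_\phi$ that equals $1+\theta\phi$ on $W$ and $1$ elsewhere is a query. If $|\phi(y)-M(x,y)|\le1/L$ for all $y\in W$, then lowering its value at $x$ to $\theta/L$ gives a query $f_{\phi,x}$ whose only $kc$-approximate nearest neighbor is $x$.*

*Proof.* (a) If $r=d(q,S)\ge\theta/4$, then every point is within $r+2\le cr$ of $q$, and any output is valid. So the algorithm may act as though $r<\theta/4$. Probing the tags either identifies the nearest neighbor as a particular tag or column, or shows that it is a row $x$. In the last case, probing a column $y$ reveals $M(x,y)$ with error less than $1/4$.

(b) Every function with values in $[1,2]$ is a query. The additional inequalities for $f_{\phi,x}$ follow from $|f_\phi(p)-d(p,x)|\le\theta/L$ for $p\ne x$. Finally, $kc\,\theta/L=0.8c/(c-1)<1$. ∎

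In the next theorem, a data structure is an arbitrary string computed from the metric. The query algorithm reads the whole string for free and has unlimited computing power. It is charged only for evaluating a distance, either from $q$ to a point of $S$ or between two points of $S$. Both stages may be randomized and may be designed for the family in question. Each query must succeed with probability at least $2/3$.

**Theorem 3.1.** *There is an absolute constant $\gamma>0$ with the following property. For all $c\ge9$ and integers $k\ge1$, and for infinitely many $n$, there is a family of $n$-point metrics with $T_c\le2^{O(k)}\log n$ on which every $kc$-NNS data structure that evaluates at most $n^{\gamma/k}$ distances per query has at least $n^{1+\gamma/k}$ bits.*

In these metrics a few probes locate the query roughly, and a local table of random bits then identifies its nearest neighbor. Expansion will force each point to be recorded in many tables.

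*Proof.* **The metrics.** By [ES63], for every $g$ there is a 16-regular graph of girth at least $g$ on $2^{O(g)}$ vertices. Let $H$ be a connected such graph with $g=4L+3$. For a large integer $D$, let $V$ be the set of $D$-tuples of vertices of $H$. Put $N=|V|$ and $\Delta(x,u)=\max_i d_H(x_i,u_i)$. Call $a,x\in V$ *neighbors* if $a_i$ and $x_i$ are adjacent for every $i$. Let $\Pi$ be the operator that averages a function on $V$ over the $16^D$ neighbors of each point.

By the girth condition, the edges incident to a ball of radius $2L$ in $H$ form a tree. The adjacency matrix of a tree of maximum degree 16 has norm at most $2\sqrt{15}<8$. So the averaging operator of $H$ has norm at most $1/2$ on functions supported in such a ball. Taking tensor products, for every $u\in V$,
$$\|\Pi\mathbf 1_X\|_2^2\le4^{-D}|X|\qquad\text{whenever }X\subseteq\{x:\Delta(x,u)\le2L\}.\tag{3.1}$$

Let $J=\lceil4\log_2N\rceil$, and let $\beta(x,u,j)$, for $x,u\in V$ and $1\le j\le J$, be independent uniform bits. Let $\psi$ equal 1 on $[0,L]$, equal 0 on $[2L,\infty)$, and be linear in between. The matrix $M$ has row set $V$ and two kinds of columns:

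- a *coordinate column* $(i,v)$ for each $i\le D$ and vertex $v$ of $H$, with entries $\min\{1,d_H(x_i,v)/L\}$;
- a *table column* $(u,j)$ for each $u\in V$ and $j\le J$, with entries $\psi(\Delta(x,u))\,\beta(x,u,j)$.

Thus $n=\Theta(N\log N)$. Call $\beta$ *good* if for every $u$ the strings $\beta(x,u,\cdot)$, $x\in V$, are distinct. This fails with probability at most $N^32^{-J}\le1/N$. Our family consists of the metrics $S(M)$ for good $\beta$.

To identify a row $x$, read all coordinate columns, and let $u_i$ minimize the reading of $(i,\cdot)$. Then $\Delta(x,u)<L/2$. So the columns $(u,1),\dots,(u,J)$ reveal $\beta(x,u,\cdot)$, and hence $x$. Lemma 3.1(a) gives $T_c\le D|H|+O(\log n)\le2^{O(k)}\log n$.

**The queries.** Choose $a\in V$ uniformly, and let $x$ be a uniform neighbor of $a$. Define
$$\phi(i,v)=\min\{1,d_H(a_i,v)/L\},\qquad\phi(u,j)=\psi(\Delta(a,u))\,\beta(x,u,j).$$
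This is within $1/L$ of row $x$ in every column. The query is $f_{\phi,x}$, and by Lemma 3.1(b) a successful algorithm must probe $x$.

**Guessing the data structure.** We use the multi-instance method from lower bounds for algorithms with advice (see [CGLQ20]). Suppose that the structure has $s\ge1$ bits and evaluates at most $t$ distances. Over random $\beta,a,x$ it succeeds with probability at least $\frac23(1-\frac1N)\ge\frac12$. Fix all coins so that this still holds. Then for at least a quarter of all $\beta$, the success probability over $(a,x)$ is at least $1/4$.

Now choose $\beta$ at random, guess the $s$-bit string uniformly, and run the query algorithm on $s$ independent pairs $(a,x)$ in turn, cutting off each run after $t$ evaluations. All runs succeed with probability at least
$$\tfrac14\cdot2^{-s}\cdot4^{-s}\ge32^{-s}.\tag{3.2}$$

Each evaluation involves at most one bit of $\beta$, which we regard as revealed. Consider one of the runs, and condition on the guessed string, the earlier pairs, and the bits revealed in earlier runs. Let $Z$ be the set of revealed positions, so that $|Z|\le st$. The remaining bits are independent and uniform. We claim that the run succeeds with conditional probability at most
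$$\eta=t\,16^{-D}+t\,2^{-D}\sqrt{st/N}.$$

To see this, take fresh uniform bits $\beta'(u,j)$, and define $\phi'$ as $\phi$ with $\beta'(u,j)$ in place of $\beta(x,u,j)$. The *ideal run* is the run on the query $f_{\phi'}$, with distances inside $S$ given by $\beta$. Given $a$, it is independent of $x$.

Let $\tilde\beta$ be obtained from $\beta$ by replacing each unrevealed bit $\beta(x,u,j)$ of row $x$ by $\beta'(u,j)$. Then $(\tilde\beta,a,x)$ has the same conditional distribution as $(\beta,a,x)$. The real run on $(\tilde\beta,a,x)$ coincides with the ideal run, and fails, unless the ideal run does one of the following:

1. it probes $x$, or evaluates a distance between $x$ and a column;
2. it probes a table column $(u,j)$ with $\Delta(a,u)<2L$ and $(x,u,j)\in Z$.

By independence, the first event has probability at most $t\,16^{-D}$. In the second event, $x$ belongs to
$$Z_{u,j}=\{x':(x',u,j)\in Z,\ \Delta(x',u)\le2L\}.$$
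By independence, the Cauchy–Schwarz inequality and (3.1), this event has probability at most
$$t\cdot\mathbb E_a\max_{u,j}\,(\Pi\mathbf 1_{Z_{u,j}})(a)\ \le\ t\Bigl(\frac1N\sum_{u,j}\|\Pi\mathbf 1_{Z_{u,j}}\|_2^2\Bigr)^{1/2}\le\ t\,2^{-D}\sqrt{st/N}.$$
This proves the claim.

All $s$ runs therefore succeed with probability at most $\eta^s$, and (3.2) gives $\eta\ge1/32$. Suppose that $t\le2^{D/3}$ and $D\ge2$. Then the first term of $\eta$ is at most $1/64$, and so
$$s\ge\frac{4^DN}{4096\,t^3}\ge\frac{2^DN}{4096}.$$
Since $2^D=N^{1/\log_2|H|}=N^{\Omega(1/k)}$ and $n=\Theta(N\log N)$, the theorem follows for all sufficiently large $D$. ∎

A *decision tree* probes a fixed point at each node, chooses a child as an arbitrary function of the answer, and outputs a point probed along the way. A median tree is a decision tree, once the probes of centers are written as nodes with one child. The next proof follows the isoperimetric approach of [ACP08].

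**Theorem 3.2.** *Fix $c\ge9$ and $\rho>0$. For infinitely many $n$ there are an $n$-point metric with $T_c=O(\log^2n)$ and an integer $k=\Omega(\log_{1+\rho}\log\log n)$ such that every $kc$-NNS decision tree of depth $n^{o(1)}$ has at least $n^{1+\rho-o(1)}$ leaves.*

*Proof.* For large $N$, let $k=\lfloor\frac1{20}\log_{1+\rho}\ln\ln N\rfloor$. Define distributions $\nu$ on $\{0,\dots,L\}$ and $\mu$ on $\{0,\dots,L-1\}$ by
$$\nu_1=\frac1{2L},\qquad\mu_j=\nu_j^{1+\rho},\qquad\nu_{j+1}=\frac{\mu_j}{1+\rho}\qquad(1\le j<L),$$
with the remaining masses $\nu_0,\mu_0\ge1/2$ placed at 0. The quantity $1+\ln(1/\nu_j)$ grows by a factor of at most $1+\rho$ per step. Hence $\ln(1/\nu_L)\le(1+\rho)^L\ln(2eL)\le\ln\ln N$ for large $N$.

For $I\subseteq\{0,\dots,L-1\}$ write $I^+=I\cup(I+1)$. We claim that
$$\mu(I)\le\nu(I^+)^{1+\rho}.\tag{3.3}$$
If $0\notin I$, this follows from $\sum\nu_j^{1+\rho}\le(\sum\nu_j)^{1+\rho}$. If $0\in I$, then each $j\notin I^+$ has $j\ge2$ and $j-1\notin I$. Thus $(1+\rho)(1-\nu(I^+))\le1-\mu(I)$, and Bernoulli's inequality gives (3.3).

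Let $D=\lceil6\ln^2N\rceil$. Draw $N$ vectors independently from $\nu^D$, and divide them by $L$ to obtain the rows of $M$. For a *box* $B=\prod_{i\le D}I_i$, let $B^+=\prod_i I_i^+$. With positive probability both of the following hold.

- Every two rows have a column in which one is 0 and the other is 1. This fails with probability at most $N^2e^{-\nu_LD}\le N^{-4}$.
- Whenever $N\nu^D(B^+)\ge16LD$, at least $N\nu^D(B^+)/2$ of the vectors lie in $B^+$. By the Chernoff bound, this fails with probability at most $2^{LD}e^{-2LD}$.

The first property and Lemma 3.1(a) give $T_c=O(D)$. Also $n=N+O(D)$.

Run a correct tree of depth $t$ on the queries $f_{y/L}$, for $y\in\{0,\dots,L-1\}^D$. Each answer depends on at most one coordinate of $y$, so the vectors $y$ reaching a given leaf form a box $B$. Every row $x$ whose vector lies in $B^+$ must be probed on the path to this leaf. Otherwise, for a suitable $y\in B$, the query $f_{y/L,x}$ follows the same path and is answered wrongly.

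Hence $N\nu^D(B^+)=O(LD+t)$. By (3.3), applied in each coordinate,
$$\mu^D(B)\le\bigl(O(LD+t)/N\bigr)^{1+\rho}.$$
The boxes have total $\mu^D$-measure 1, so for $t=n^{o(1)}$ there are at least $n^{1+\rho-o(1)}$ of them. ∎

**Theorem 3.3.** *Let $c\ge9$, let $N$ be large, and let $\log N\le\tau\le N^{1/3}$. There is a metric on $n=\Theta(N\log N)$ points with $T_c=O(\tau)$ on which every deterministic algorithm with a finite approximation factor makes $\Omega(\tau\log n)$ probes.*

*Proof.* Let $V=\{0,\dots,N-1\}$. Form sets $X_1,\dots,X_N\subseteq V$ by including each element independently with probability $1/\tau$, and let $t=\lfloor\frac14\tau\ln N\rfloor$. Any $t$ of the sets leave at least $N(1-1/\tau)^t\ge\sqrt N$ elements uncovered in expectation. Since $N^te^{-\sqrt N/8}=o(1)$, Chernoff bounds give a choice in which every $t$ sets leave at least $\sqrt N/2>t$ elements uncovered, and every element lies in at least $N/(2\tau)$ sets.

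The matrix has a column $(i,j)$ for each $i\le N$ and $0\le j\le\lceil\log_2N\rceil$. Its entry in row $x$ is 1 if $x\in X_i$ and either $j=0$ or the $j$-th bit of $x$ is 1. All other entries are 0.

Reading $O(\tau)$ random columns $(i,0)$ finds a set containing $x$ with probability at least $2/3$, and the other columns of that set then spell out $x$. Thus $T_c=O(\tau)$ by Lemma 3.1(a).

Against a deterministic algorithm making at most $t$ probes, answer 1 to every probe. Some row $x$ is unprobed and lies in none of the sets whose columns were probed. The answers are consistent with the query $q=x$, on which the algorithm fails. ∎
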